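# A short proof of the two-stage sampled bound for distribution regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the excess risk bound of Szabó, Gretton, Póczos and Sriperumbudur for ridge regression on mean embeddings. The main step is deterministic: the estimator computed from the bags almost satisfies the optimality condition of the problem in which the distributions are known. This follows from the Cauchy–Schwarz inequality, and it makes any analysis of the covariance operator of the bags unnecessary. The only concentration result we need is Bernstein's inequality in Hilbert space, whose proof is included. We recover the original theorem with its constants. The argument also removes the lower bound on the bag size $N$, and for $l$ bags it reduces the second-stage error from order $\log^h(l)/(N^h\lambda^3)$ to $1/(N^h\lambda)$.

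## 1 INTRODUCTION

In *distribution regression*, labelled probability distributions $(x_i,y_i)_{i=1}^l$ are drawn independently. The learner sees each label $y_i$, but in place of $x_i$ it sees only a bag of $N$ points sampled from $x_i$. A natural method embeds each bag in a reproducing kernel Hilbert space (RKHS) and runs kernel ridge regression on the embeddings. Szabó et al. [1] bounded the excess risk of this method, and so proved that regression with set kernels is consistent.

Their proof has two parts:

1. It imports the analysis of Caponnetto and De Vito [2] for the ideal estimator, which sees the $x_i$.
2. It subtracts the closed forms of the ideal and actual estimators. Four quantities must then be bounded: the change in the right-hand side of the normal equation, the change in the covariance operator, the inverse of the perturbed operator, and the norm of the ideal estimator. The inverse is expanded in a Neumann series, which requires large bags.

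This leads to the question:

> Can the bound be proved without controlling the covariance operator of the bags?

**Review of earlier analyses:** The journal version [3] refines the operator argument, again using [2], and reaches the one-stage minimax rate. Fang, Guo and Zhou [4] obtain optimal rates in expectation from a second-order decomposition of differences of inverses. Meunier, Pontil and Ciliberto [5] extend that method to other embeddings. For a linear outer kernel, Wang, Liu and Ding [6] give an alternative perturbation bound of order $\log(l)/(N\lambda^4)$, taking a one-stage bound as an assumption. Oracle inequalities for other losses appear in [7, 8].

The closest work in spirit is that of Bachoc et al. [9], who also use the minimizing property of the estimators in place of their closed forms. They combine it with coupling arguments, for a Gaussian outer kernel and nearly unbiased embeddings. In that setting they obtain improved bag-size requirements, which we do not recover.

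Our **contribution** is to replace the second part above by one elementary inequality (Lemma 1), valid for every data set. It joins the one-stage estimates through a single identity, so the proof never introduces the ideal estimator and never inverts an empirical operator. We use no result of [1] or [2].

Several ingredients are borrowed. The three first-stage averages below are those of [2], written with whitened features as in Hsu, Kakade and Zhang [10]. Comparing a regularized minimizer with the zero function is standard [11]. Lemma 1 is a ridge counterpart of the classical perturbation bounds for least squares projections [12]. The concentration inequality and its proof are due to Pinelis and Sakhanenko [13] and Pinelis [14].

## 2 THE DISTRIBUTION REGRESSION PROBLEM

**Notation:** Let $\mathscr X$ be a topological space carrying a kernel $k$ with RKHS $H$. A Borel probability measure $x$ on $\mathscr X$ has the mean embedding $\mu_x=\int k(\cdot,t)\,\mathrm dx(t)$. Let $X\subseteq H$ be the set of these embeddings. Let $K$ be a kernel on $X$ with RKHS $\mathscr H$ and feature map $\Psi(\mu)=K(\cdot,\mu)$, so that $f(\mu)=\langle f,\Psi(\mu)\rangle$.

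Unless stated otherwise, unmarked inner products and norms are those of $\mathscr H$, and $\|T\|$ is the operator norm of an operator $T$. We write $a\otimes a$ for the operator $f\mapsto\langle f,a\rangle a$. On $\mathbb R^l$ we use $\langle \mathbf a,\mathbf b\rangle_l=\frac1l\sum_i a_ib_i$ and its norm $\|\cdot\|_l$.

Put $\psi(t)=e^t-1-t$. Its power series shows that

$$
\psi(at)\le a^2\psi(t)\qquad(0\le a\le1,\ t\ge0).\tag{1}
$$

**Distribution regression:** The pairs $\mathbf z=(x_i,y_i)_{i=1}^l$ are i.i.d. copies of $(x,y)$, where probability measures carry the Borel $\sigma$-algebra of the weak topology. Given $\mathbf z$, points $x_{i,n}\sim x_i$ $(n=1,\dots,N)$ are drawn independently. Let $\hat x_i$ be the empirical measure of the $i$th bag. Define $\mathbf y=(y_i)_{i=1}^l$ and the evaluation maps

$$
Sf=\big(f(\mu_{x_i})\big)_{i=1}^l,\qquad \hat Sf=\big(f(\mu_{\hat x_i})\big)_{i=1}^l .
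$$

For $\lambda>0$, the estimator is

$$
\hat f=f^\lambda_{\hat{\mathbf z}}=\arg\min_{f\in\mathscr H}\ \|\mathbf y-\hat Sf\|_l^2+\lambda\|f\|^2.\tag{2}
$$

Its quality is measured by the risk $\mathcal E[f]=\mathbb E[(f(\mu_x)-y)^2]$. We denote by $f^\lambda$ the minimizer of $\mathcal E[f]+\lambda\|f\|^2$ over $\mathscr H$.

## 3 ASSUMPTIONS

We work under the assumptions of [1]:

- The risk has a minimizer $f_{\mathscr H}$ in $\mathscr H$.
- $\mathscr X$ is separable, $k$ is continuous, $k(t,t)\le B_k$ for all $t$, and $X$ is a Borel subset of $H$.
- For some $L>0$, $h\in(0,1]$ and all $\mu,\mu'\in X$, we have $K(\mu,\mu)\le B_K$ and $\|\Psi(\mu)-\Psi(\mu')\|\le L\|\mu-\mu'\|_H^h$.
- $|y|\le C$ almost surely.

As in [1], $M,\Sigma>0$ are any constants such that the noise $\xi=y-f_{\mathscr H}(\mu_x)$ satisfies

$$
\mathbb E\big[\psi(|\xi|/M)\,\big|\,\mu_x\big]\le\frac{\Sigma^2}{2M^2}\quad\text{almost surely}.\tag{3}
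$$

Such constants exist because $\xi$ is bounded.

**Discussion of the assumptions:**

1. A continuous kernel on a separable space has a separable RKHS [11, Lemma 4.33], so $H$ and $\mathscr H$ are separable. Each $g\in H$ is bounded and continuous, so $x\mapsto\langle g,\mu_x\rangle_H$ is continuous. By separability, $\mu_x$ is therefore measurable, and so is $\phi=\Psi(\mu_x)$.

2. The operator $T=\mathbb E[\phi\otimes\phi]$ is positive, with $\|T\|\le\operatorname{Tr}T\le B_K$ and $\|\sqrt Tf\|^2=\mathbb E[f(\mu_x)^2]$.

3. The first-order conditions for $f_{\mathscr H}$ and $f^\lambda$ are
$$
\mathbb E[\xi\phi]=0,\qquad \mathbb E\big[(y-f^\lambda(\mu_x))\phi\big]=\lambda f^\lambda.\tag{4}
$$
Expanding the square and using the first of these gives
$$
\mathcal E[f]-\mathcal E[f_{\mathscr H}]=\|\sqrt T(f-f_{\mathscr H})\|^2\qquad(f\in\mathscr H).\tag{5}
$$

## 4 ERROR BOUND, CONSEQUENCES, PROOF

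We state the results first and then prove them. The plan is to write the squared empirical norm of $\hat f-f^\lambda$ as a sum of two terms, one for each sampling stage. Lemma 1 bounds the term due to the bags. The other term comes from a centred i.i.d. average.

The bound involves the residual, the reconstruction error and the effective dimension,

$$
\mathscr A=\|\sqrt T(f^\lambda-f_{\mathscr H})\|^2,\qquad
\mathscr B=\|f^\lambda-f_{\mathscr H}\|^2,\qquad
\mathscr N=\operatorname{Tr}[(T+\lambda)^{-1}T],
$$

whose dependence on $\lambda$ we suppress. Set

$$
V=\frac{B_K^2\mathscr B}{l^2\lambda}+\frac{B_K\mathscr A}{4l\lambda}+\frac{B_KM^2}{l^2\lambda}+\frac{\Sigma^2\mathscr N}{l}.
$$

**Main theorem (excess risk for every bag size).** *Let $0<\eta<1$, $\delta>0$ and $C_\eta=32\log^2(6/\eta)$. Suppose that $0<\lambda\le\|T\|$ and $l\ge2C_\eta B_K\mathscr N/\lambda$. Then for every $N\ge1$, with probability at least $1-\eta-e^{-\delta}$,*

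$$
\mathcal E[\hat f]-\mathcal E[f_{\mathscr H}]\le\frac{6L^2C^2}{\lambda}\left(\frac{16B_k(1+\delta)}{N}\right)^h+4\,(\mathscr A+C_\eta V).\tag{6}
$$

**Consequence 1 (the main theorem of [1]).** *Under the same conditions and with the same probability,*

$$
\mathcal E[\hat f]-\mathcal E[f_{\mathscr H}]\le5\left\{\frac{4L^2C^2\big(1+\sqrt{\log l+\delta}\big)^{2h}(2B_k)^h}{\lambda N^h}\left[1+\frac{4B_K^2}{\lambda^2}\right]+\mathscr A+C_\eta V\right\}.
$$

Indeed, $1+\delta\le(1+\sqrt{\log l+\delta})^2$, and $\lambda\le\|T\|\le B_K$ gives $6\cdot8^h\le48<20(1+4B_K^2/\lambda^2)$. The lower bound on $N$ assumed in [1] is not needed.

**Consequence 2 (consistency and rate).** *Let $b>1$ and $c\in[1,2]$. Suppose, as in the class $\mathcal P(b,c)$ of [1, 2], that $f_{\mathscr H}=T^{(c-1)/2}g$ with $\|g\|^2\le R$, and that the eigenvalues of $T$ satisfy $t_n\le\beta n^{-b}$. For fixed $\eta$ and $\delta$, under the conditions of the main theorem, the bound (6) is*

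$$
O\left(\frac1{N^h\lambda}+\lambda^c+\frac1{l\lambda^{1/b}}\right).
$$

*If $c>1$, the choice $\lambda=l^{-b/(bc+1)}$, $N^h\ge l^{b(c+1)/(bc+1)}$ is admissible for large $l$ and gives the rate $l^{-bc/(bc+1)}$.*

This rate is known from the more refined analyses [3, 4]. The substitution is carried out in Section A.2.

**Proof of the main theorem:** We use the empirical and population norms

$$
\|u\|_{\mathbf x}^2=\|Su\|_l^2+\lambda\|u\|^2,\qquad \|u\|_\lambda^2=\|\sqrt Tu\|^2+\lambda\|u\|^2 .
$$

The bags will enter only through the number $\epsilon\geq 0$ defined by

$$
\epsilon^2=\frac1l\sum_{i=1}^l\|\Psi(\mu_{\hat x_i})-\Psi(\mu_{x_i})\|^2 .
$$

**• The estimator is almost stationary for the true inputs.**

**Lemma 1.** *If $\|\mathbf y\|_l\le C$, then for every $u\in\mathscr H$,*

$$
\langle S\hat f-\mathbf y,Su\rangle_l+\lambda\langle\hat f,u\rangle\le\frac{C\epsilon}{\sqrt\lambda}\,\|u\|_{\mathbf x}.\tag{7}
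$$

*Proof.* Let $\mathbf r=\mathbf y-\hat S\hat f$ and $D=\hat S-S$. The reproducing property gives $\|Df\|_l\le\epsilon\|f\|$ for all $f$. The first-order condition in (2), and comparison with $f=0$, give

$$
\lambda\langle\hat f,u\rangle=\langle\mathbf r,\hat Su\rangle_l,\qquad \|\mathbf r\|_l^2+\lambda\|\hat f\|^2\le C^2 .
$$

Since $S\hat f-\mathbf y=-\mathbf r-D\hat f$, the left side of (7) equals $\langle\mathbf r,Du\rangle_l-\langle D\hat f,Su\rangle_l$. By Cauchy–Schwarz, this is at most

$$
\epsilon\big(\|\mathbf r\|_l\|u\|+\|\hat f\|\,\|Su\|_l\big)
\le\frac{\epsilon}{\sqrt\lambda}\sqrt{\|\mathbf r\|_l^2+\lambda\|\hat f\|^2}\,\sqrt{\lambda\|u\|^2+\|Su\|_l^2}
\le\frac{C\epsilon}{\sqrt\lambda}\|u\|_{\mathbf x}.\qquad\square
$$

**• Concentration.** For i.i.d. copies $\zeta_1,\dots,\zeta_n$ of an integrable random vector $\zeta$ in a separable Hilbert space, write $\Delta(\zeta)=\frac1n\sum_j\zeta_j-\mathbb E\zeta$. In the next lemma, which is proved in Section A.1, the norm is that of this space.

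**Lemma 2 (Bernstein's inequality [13, 14]).** *For $s>0$, each of the following bounds holds with probability at least $1-2e^{-s}$.*

*(i) If $m,\sigma>0$ and $\mathbb E\,\psi(\|\zeta-\mathbb E\zeta\|/m)\le\sigma^2/(2m^2)$, then $\|\Delta(\zeta)\|\le ms/n+\sigma\sqrt{2s/n}$.*

*(ii) If $\|\zeta\|\le G$ and $\mathbb E\|\zeta\|^2\le\nu$, then $\|\Delta(\zeta)\|\le2Gs/n+2\sqrt{\nu s/n}$.*

**• The second stage.** Given $\mathbf z$, the $N$ vectors $l^{-1/2}\big(k(\cdot,x_{i,n})\big)_{i=1}^l\in H^l$ are i.i.d. and have norm at most $\sqrt{B_k}$. Their centred average has norm

$$
Q=\Big(\frac1l\sum_i\|\mu_{\hat x_i}-\mu_{x_i}\|_H^2\Big)^{1/2}.
$$

Put $t=(1+\delta)/N$. Lemma 2(ii) gives $Q\le2\sqrt{B_k}(t+\sqrt t)$, except with probability at most $2e^{-1-\delta}\le e^{-\delta}$. If $t\le1$, this implies $Q\le4\sqrt{B_kt}$. If $t>1$, the same inequality follows from the trivial bound $Q\le2\sqrt{B_k}$. Hölder continuity and Jensen's inequality now yield

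$$
\epsilon^2\le L^2Q^{2h}\le L^2\big(16B_k(1+\delta)/N\big)^h.\tag{8}
$$

**• The first stage.** Let $s=\log(6/\eta)$, so that $s>\log6>16/9$ and $2e^{-s}=\eta/3$. Define

$$
\kappa=B_K/\lambda,\qquad w=(T+\lambda)^{-1/2}\phi,\qquad d=(f_{\mathscr H}-f^\lambda)(\mu_x).
$$

Then $\|w\|^2\le\kappa$, $\mathbb E\|w\|^2=\mathscr N$, $d^2\le B_K\mathscr B$ and $\mathbb Ed^2=\mathscr A$. The hypotheses say that $l\ge64s^2\kappa\mathscr N$, and they imply $\mathscr N\ge\|T\|/(\|T\|+\lambda)\ge\frac12$. We apply Lemma 2 with $n=l$ to three vectors.

1. In the Hilbert–Schmidt norm, $w\otimes w$ satisfies (ii) with $G=\kappa$ and $\nu=\kappa\mathscr N$. Hence
$$
\|\Delta(w\otimes w)\|_{\rm HS}\le\frac{2\kappa s}{l}+2\sqrt{\frac{\kappa\mathscr Ns}{l}}\le\frac1{16s}+\frac1{4\sqrt s}\le\frac14.\tag{9}
$$

2. The vector $\xi w$ is centred by (4). By (1) and (3),
$$
\mathbb E\,\psi\Big(\frac{\|\xi w\|}{M\sqrt\kappa}\Big)\le\mathbb E\Big[\frac{\|w\|^2}{\kappa}\,\psi\Big(\frac{|\xi|}{M}\Big)\Big]\le\frac{\Sigma^2\mathscr N}{2\kappa M^2}.
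$$
So (i) gives
$$
U_1:=\|\Delta(\xi w)\|\le\frac{M\sqrt\kappa\,s}{l}+\Sigma\sqrt{\frac{2\mathscr Ns}{l}}.\tag{10}
$$

3. The vector $dw$ satisfies (ii) with $G^2=\kappa B_K\mathscr B$ and $\nu=\kappa\mathscr A$. Hence
$$
U_2:=\|\Delta(dw)\|\le\frac{2s\sqrt{\kappa B_K\mathscr B}}{l}+2\sqrt{\frac{\kappa\mathscr As}{l}}.\tag{11}
$$

**• Combining the stages.** With probability at least $1-\eta-e^{-\delta}$, all of (8)–(11) hold. We work on this event.

Take $u=\hat f-f^\lambda$ and $v=(T+\lambda)^{1/2}u$. Then $\langle u,\phi\rangle=\langle v,w\rangle$ and $\|v\|=\|u\|_\lambda$, so (9) gives

$$
\|u\|_{\mathbf x}^2=\|u\|_\lambda^2+\langle\Delta(w\otimes w)v,v\rangle\ge\tfrac34\|u\|_\lambda^2.\tag{12}
$$

On the other hand,

$$
\|u\|_{\mathbf x}^2=\Big[\langle S\hat f-\mathbf y,Su\rangle_l+\lambda\langle\hat f,u\rangle\Big]+\Big[\langle\mathbf y-Sf^\lambda,Su\rangle_l-\lambda\langle f^\lambda,u\rangle\Big].
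$$

Lemma 1 bounds the first bracket. Since $y-f^\lambda(\mu_x)=\xi+d$, equation (4) shows that the second bracket equals $\langle\Delta(\xi w)+\Delta(dw),v\rangle$. Therefore

$$
\|u\|_{\mathbf x}^2\le\frac{C\epsilon}{\sqrt\lambda}\|u\|_{\mathbf x}+(U_1+U_2)\|u\|_\lambda .
$$

Using (12) twice, we obtain

$$
\|\sqrt Tu\|\le\|u\|_\lambda\le\frac2{\sqrt3}\|u\|_{\mathbf x}\le\frac{2C\epsilon}{\sqrt{3\lambda}}+\frac43U_1+\frac43U_2 .
$$

By (5), the square root of the excess risk is at most $\|\sqrt Tu\|+\sqrt{\mathscr A}$. Squaring the resulting sum of four terms gives

$$
\mathcal E[\hat f]-\mathcal E[f_{\mathscr H}]\le\frac{16C^2\epsilon^2}{3\lambda}+4\mathscr A+\frac{64}9\,(U_1^2+U_2^2).\tag{13}
$$

Finally, (10), (11) and $32s\le18s^2$ give

$$
U_1^2+U_2^2\le2s^2\,\frac{\kappa M^2}{l^2}+4s\,\frac{\Sigma^2\mathscr N}{l}+8s^2\,\frac{\kappa B_K\mathscr B}{l^2}+32s\,\frac{\kappa\mathscr A}{4l}\le18s^2V .
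$$

The last term of (13) is thus at most $128s^2V=4C_\eta V$. Inserting (8) proves (6). $\blacksquare$

**Remarks:**

1. The condition on $N$ disappears because Lemma 1 expresses the perturbation through $\hat f$ and its own residual $\mathbf r$. The objective (2) controls both at once, however inaccurate the bags are.
2. Independence between different bags is not needed for Consequence 1. Without it, apply the second-stage argument to each bag separately with $s=1+\delta+\log l$, and take a union bound. This replaces $1+\delta$ in (6) by $1+\delta+\log l$, which is still at most $(1+\sqrt{\log l+\delta})^2$.

## 5 CONCLUSION

The two-stage sampled bound of [1] follows from first-order optimality, Cauchy–Schwarz and Bernstein's inequality. This route also gives a smaller second-stage term, valid for every bag size. Lemma 1 treats the errors in the embeddings as arbitrary, so it does not exploit cancellation between bags. It would be interesting to know whether an equally short argument captures the gains that [9] obtains from such cancellation.

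## A SUPPLEMENTARY MATERIAL

### A.1 Proof of Bernstein's Inequality (Lemma 2)

We include the classical argument of [13, 14] for completeness. Fix vectors $p$ and $\theta$, and put

$$
q(t)=\|p+t\theta\|^2,\qquad \gamma(t)=\cosh\|p+t\theta\|=\sum_{j\ge0}\frac{q(t)^j}{(2j)!}.
$$

Since $(q')^2\le4q\|\theta\|^2$ and $q''=2\|\theta\|^2$, we have $(q^j)''\le2j(2j-1)q^{j-1}\|\theta\|^2$ for $j\ge1$. Summing over $j$ gives, for $t\ge0$,

$$
\gamma''(t)\le\|\theta\|^2\gamma(t)\le\|\theta\|^2e^{t\|\theta\|}\cosh\|p\| .
$$

Taylor's formula with integral remainder then yields

$$
\cosh\|p+\theta\|\le\gamma'(0)+\big(1+\psi(\|\theta\|)\big)\cosh\|p\| .
$$

The term $\gamma'(0)$ is a bounded linear functional of $\theta$, so it has mean zero when $\theta$ is random and centred.

For (i), let $a\ge m$ and $\theta_j=(\zeta_j-\mathbb E\zeta)/a$. By (1), $\mathbb E\psi(\|\theta_j\|)\le\sigma^2/(2a^2)$. Integrating out one $\theta_j$ at a time, we get

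$$
\mathbb E\cosh\Big\|\sum_{j=1}^n\theta_j\Big\|\le\Big(1+\frac{\sigma^2}{2a^2}\Big)^n\le e^{n\sigma^2/(2a^2)} .
$$

Since $\cosh t\ge e^t/2$, Markov's inequality shows that, with probability at least $1-2e^{-s}$,

$$
\|\Delta(\zeta)\|=\frac an\Big\|\sum_j\theta_j\Big\|\le\frac{as}{n}+\frac{\sigma^2}{2a}.
$$

The choice $a=m+\sigma\sqrt{n/(2s)}$ proves (i).

For (ii), we may assume $G,\nu>0$. We have $\|\zeta-\mathbb E\zeta\|\le2G$ and $\mathbb E\|\zeta-\mathbb E\zeta\|^2\le\nu$. By (1), $\psi(t)\le t^2\psi(1)\le t^2$ on $[0,1]$. Hence (i) applies with $m=2G$ and $\sigma^2=2\nu$. $\square$

### A.2 Proof of Consequence 2

By (4), $f_{\mathscr H}-f^\lambda=\lambda(T+\lambda)^{-1}f_{\mathscr H}$. For $t\ge0$ and $p\in[0,1]$, we have $\lambda t^p/(t+\lambda)\le\lambda^p$. Taking $p=c/2$ and $p=(c-1)/2$ gives $\mathscr A\le R\lambda^c$ and $\mathscr B\le R\lambda^{c-1}$. Moreover,

$$
\mathscr N\le\int_0^\infty\frac{\beta}{\beta+\lambda t^b}\,\mathrm dt=O(\lambda^{-1/b}).
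$$

The conditions of the main theorem imply $\lambda\le B_K$ and $l\lambda\ge C_\eta B_K$. The first three terms of $V$ are therefore $O(1/l)$, and $V=O(l^{-1}\lambda^{-1/b})$. This proves the first claim.

If $c>1$ and $\lambda=l^{-b/(bc+1)}$, then $\lambda\to0$ and $l\lambda^{1+1/b}\to\infty$, so the conditions hold for large $l$. With the stated $N$, each of the three terms is at most $l^{-bc/(bc+1)}$. $\square$
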